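\documentclass[final,onefignum,onetabnum]{siamart220329}
\usepackage{amsfonts}
\usepackage{amssymb}
\newsiamremark{remark}{Remark}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}

\headers{MINRES FOR THE JD-V CORRECTION EQUATION}{MINRES FOR THE JD-V CORRECTION EQUATION}
\title{A short proof of the MINRES convergence bounds for the JD-V correction equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The JD-V method for Hermitian eigenproblems poses its correction equation
on the orthogonal complement of approximations to the $m$ eigenvectors
whose eigenvalues are nearest a target. Let $h$, $g$, and $\beta$ be the
$m$th smallest, the $(m+1)$th smallest, and the largest distance from the
target to an eigenvalue, and let $\varphi$ be the largest canonical angle
between the approximate and exact eigenspaces. Huang bounded the residuals
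of MINRES for this equation under the condition $3\beta\sin^2\varphi<g$.
A short, self-contained proof of these bounds is given. One triangle
inequality shows that the projected matrix has no eigenvalue of modulus
below $g\cos^2\varphi-h\sin^2\varphi$, and no eigenvalue perturbation
theorem is needed. The argument yields residual bounds at least as strong
under the weaker condition that this number be positive. As in Huang's
analysis, MINRES is unpreconditioned, starts from zero, and runs in exact
arithmetic.
\end{abstract}

\begin{keywords}
Hermitian eigenvalue problem, Jacobi--Davidson method, correction
equation, MINRES, canonical angles
\end{keywords}

\section{Introduction}\label{sec:1}
Consider a Hermitian matrix $A\in\mathbb{C}^{n\times n}$ with eigenvalues
$\lambda_1,\dots,\lambda_n$ and orthonormal eigenvectors $x_1,\dots,x_n$,
numbered by their distance from a target $\tau\in\mathbb{R}$:
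\begin{equation}\label{order}
 |\lambda_1-\tau|\leq|\lambda_2-\tau|\leq\dots\leq|\lambda_n-\tau|.
\end{equation}
Fix $1\leq m<n$, and write $X_m=[x_1,\dots,x_m]$ and
\begin{equation}\label{hgb}
 h=|\lambda_m-\tau|,\qquad g=|\lambda_{m+1}-\tau|,\qquad
 \beta=|\lambda_n-\tau|=\|A-\tau I\|,
\end{equation}
where $\|\cdot\|$ is the $2$-norm. In applications,
$\lambda_1,\dots,\lambda_m$ form a cluster around $\tau$ and $h\ll g$,
but we use only $h\leq g\leq\beta$.

The Jacobi--Davidson (JD) method \cite{sleijpen} approximates
$(\lambda_1,x_1)$ from a search subspace, which it enlarges by solving a
correction equation on the orthogonal complement of the current Ritz
vector. This equation is commonly treated by MINRES \cite{paige}.
For the smallest eigenpair of a real symmetric matrix, Notay \cite{notay}
analyzes JD with conjugate gradient inner iterations and bounds the
smallest eigenvalue of the projected matrix away from zero.
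Genseberger and Sleijpen \cite{genseberger} study the equation obtained by
projecting out the whole search subspace. Huang and Jia \cite{huangjia},
for singular value problems, and Huang \cite{huang}, for Hermitian
eigenproblems, project out only the Ritz vectors that belong to the
cluster. The latter method is called JD-V.

The main theorem of \cite{huang}, Theorem~3.4 there, bounds the MINRES
residuals for the JD-V equation when $3\beta\sin^2\varphi<g$. Here
$\varphi$ is the largest canonical angle between the span of the $m$ Ritz
vectors and that of $X_m$. Its proof first transfers MINRES to a system of
order $n-m$. It then constructs a unitary matrix from a singular value
decomposition and shows that, up to this unitary similarity, the projected
matrix is within $3\beta\sin^2\varphi$ of the exactly deflated one. Weyl's
theorem finally matches the two spectra. The analysis in \cite{huangjia}
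is also based on an approximate similarity. Alternatively, the same
matching follows by applying the majorization bound of Argentati, Knyazev,
Paige, and Panayotov \cite[Corollary~3.3]{argentati} to the orthogonal
complements of the two subspaces. That bound rests on a similar
perturbation estimate and on Lidskii's theorem.

The MINRES bounds, however, do not require the two spectra to be matched.
They require only a lower and an upper bound on the moduli of the
eigenvalues and, in the definite case, their sign. We obtain these
directly, by splitting a vector into its components in and orthogonal to
the span of $X_m$. The splitting is the classical device for estimating a
Rayleigh quotient \cite[section~3]{argentati}, and its matrix form appears
in \cite[(4.3)]{argentati} and \cite[(3.17)]{huang}. Our point is that,
combined with the triangle inequality, it also bounds the smallest
singular value of the projected matrix, even an indefinite one. This
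proves all three cases of Huang's theorem in a few lines. It also gives
residual bounds under the weaker condition
$g\cos^2\varphi>h\sin^2\varphi$, which does not involve $\beta$.

Section~\ref{sec:2} recalls the correction equation and proves, for
completeness, the textbook Chebyshev estimate for MINRES.
Section~\ref{sec:3} contains the spectral bound, the proof of Huang's
theorem, and remarks on sharpness. Section~\ref{sec:4} gives the
conclusions.

\section{The JD-V correction equation}\label{sec:2}
Let $\widetilde X_m\in\mathbb{C}^{n\times m}$ have orthonormal columns, and
let $r_1\neq0$ be orthogonal to them. In JD-V the columns are Ritz vectors
and $r_1$ is the residual of the first one, but no further property of
them is needed. Set
\[
 M=A-\tau I,\qquad P=I-\widetilde X_m\widetilde X_m^*,\qquad
 \YY=\operatorname{range}(P).
\]
The JD-V correction equation \cite[(3.6)]{huang} reads
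\begin{equation}\label{correction}
 PMP\,t=-r_1\quad\mbox{with}\quad t\in\YY.
\end{equation}
For $m=1$ it is the correction equation of JD. Let $B:\YY\to\YY$ be the
Hermitian operator defined by $By=PMy$.

Throughout, as in \cite{huang}, MINRES is applied to \eqref{correction} in
exact arithmetic, without preconditioning, and with zero initial guess.
Since $r_1\in\YY$, its Krylov subspaces lie in $\YY$. Its $j$th residual
$r_{\mathrm{in},j}$, $j\geq1$, therefore satisfies
\begin{equation}\label{minres}
 \|r_{\mathrm{in},j}\|=\min_{\pi\in\Pi_j}\|\pi(B)r_1\|
 \leq\|r_1\|\min_{\pi\in\Pi_j}\ \max_{\sigma\in\operatorname{spec}(B)}|\pi(\sigma)|,
\end{equation}
where $\Pi_j$ consists of the polynomials $\pi$ with $\deg\pi\leq j$ and
$\pi(0)=1$. The following consequence is classical
\cite[Chapter~3]{greenbaum}. We read $0^0$ as $1$.

\begin{lemma}\label{lem1}
Suppose that $0<a\leq|\sigma|\leq b$ for every eigenvalue $\sigma$ of $B$.
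Then
\begin{equation}\label{indef}
 \frac{\|r_{\mathrm{in},j}\|}{\|r_1\|}\leq
 2\left(1-\frac{2}{1+b/a}\right)^{\lfloor j/2\rfloor}.
\end{equation}
If $B$ is also positive or negative definite, then
\begin{equation}\label{def}
 \frac{\|r_{\mathrm{in},j}\|}{\|r_1\|}\leq
 2\left(1-\frac{2}{1+\sqrt{b/a}}\right)^{j}.
\end{equation}
\end{lemma}

\begin{proof}
If $a=b$, use $(1-z^2/a^2)^{\lfloor j/2\rfloor}$ and $(1\mp z/a)^j$ in
\eqref{minres}. Otherwise put $\rho=1-2/(1+\sqrt{b/a})$, so that
$(\rho+\rho^{-1})/2=(b+a)/(b-a)$. The Chebyshev polynomial $T_j$ satisfies
$|T_j|\leq1$ on $[-1,1]$ and
$T_j((\rho+\rho^{-1})/2)=(\rho^j+\rho^{-j})/2$. Hence
\[
 \pi(z)=T_j\Big(\frac{b+a-2z}{b-a}\Big)\Big/T_j\Big(\frac{b+a}{b-a}\Big)
\]
belongs to $\Pi_j$ and has modulus at most $2\rho^j$ on $[a,b]$. Using
$\pi(\pm z)$ in \eqref{minres} gives \eqref{def}. For \eqref{indef}, form
$\pi$ with $a^2,b^2,\lfloor j/2\rfloor$ in place of $a,b,j$, and use
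$\pi(z^2)$.
\end{proof}

\section{Convergence analysis of MINRES}\label{sec:3}
Let $\XX_m=\operatorname{range}(X_m)$ and $Q=X_mX_m^*$. By definition, the
cosines of the canonical angles between $\XX_m$ and
$\operatorname{range}(\widetilde X_m)$ are the singular values of the
square matrix $G=\widetilde X_m^*X_m$. Let $\varphi$ be the largest angle,
and put $c=\cos\varphi$ and $s=\sin\varphi$. In the notation of
\cite{huang}, $s=\|\sin\Phi_m\|$. We have
\begin{equation}\label{angles}
 \|PQ\|=\|(I-P)(I-Q)\|=s,
\end{equation}
because the squares of these norms are $\|PX_m\|^2=\|I-G^*G\|$ and
$\|(I-Q)\widetilde X_m\|^2=\|I-GG^*\|$, both of which equal $1-c^2$.

\subsection{The spectrum of the projected matrix}\label{subsec:1}
The next theorem is the only estimate on $B$ that we need.

\begin{theorem}\label{thm1}
Assume that
\begin{equation}\label{alpha}
 \alpha:=gc^2-hs^2>0.
\end{equation}
Then $\alpha\leq|\sigma|\leq\beta$ for every eigenvalue $\sigma$ of $B$,
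so \eqref{indef} holds with $a=\alpha$ and $b=\beta$. If, in addition,
$\lambda_{m+1},\dots,\lambda_n$ all lie on the same side of $\tau$, then
$B$ is definite, so \eqref{def} holds as well.
\end{theorem}

\begin{proof}
Split a unit vector $y\in\YY$ as $y=u+v$ with $u=Qy\in\XX_m$ and
$v\perp\XX_m$. Since $u=QPy$ and $\|QP\|=\|PQ\|=s$, we have $\|u\|\leq s$
and $\|v\|\geq c$. Both $\XX_m$ and $\XX_m^\perp$ are invariant under $M$,
and \eqref{order} gives
\[
 Mu\in\XX_m,\quad \|Mu\|\leq hs,\qquad\qquad
 Mv\perp\XX_m,\quad \|Mv\|\geq gc.
\]
By \eqref{angles} and the Pythagorean theorem, $P$ multiplies lengths by
at most $s$ on $\XX_m$ and by at least $c$ on $\XX_m^\perp$. Therefore
\[
 \beta\ \geq\ \|By\|\ \geq\ \|PMv\|-\|PMu\|\ \geq\ gc^2-hs^2\ =\ \alpha.
\]
Taking $y$ to be an eigenvector of $B$ proves the first assertion.

If $\lambda_i-\tau$ has the same sign $\pm$ for all $i>m$, then
\[
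 \pm y^*By=\pm v^*Mv\pm u^*Mu\geq gc^2-hs^2>0,
\]
so $B$ is definite. The residual bounds follow from Lemma~\ref{lem1}.
\end{proof}

\subsection{The convergence bounds for JD-V}\label{subsec:2}
Denote by $\lambda_{\max}$ and $\lambda_{\min}$ the extreme eigenvalues of
$A$, and by $\lambda_{\max,m+1}$ and $\lambda_{\min,m+1}$ its $(m+1)$th
largest and $(m+1)$th smallest eigenvalues, counted with multiplicity. We
now prove Huang's theorem with its original hypotheses and constants.

\begin{theorem}[{\cite[Theorem~3.4]{huang}}]\label{thm2}
Suppose that
\begin{equation}\label{delta}
 \delta_m:=3|\lambda_n-\tau|\sin^2\varphi<|\lambda_{m+1}-\tau|.
\end{equation}
{\rm(i)} For $\tau>(\lambda_{\max}+\lambda_{\max,m+1})/2$,
\[
 \frac{\|r_{\mathrm{in},j}\|}{\|r_1\|}\leq2\left(1-\frac{2}
 {1+\sqrt{(\tau-\lambda_{\min}+\delta_m)/(\tau-\lambda_{\max,m+1}-\delta_m)}}
 \right)^{j}.
\]
{\rm(ii)} For $\tau<(\lambda_{\min}+\lambda_{\min,m+1})/2$,
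\[
 \frac{\|r_{\mathrm{in},j}\|}{\|r_1\|}\leq2\left(1-\frac{2}
 {1+\sqrt{(\lambda_{\max}-\tau+\delta_m)/(\lambda_{\min,m+1}-\tau-\delta_m)}}
 \right)^{j}.
\]
{\rm(iii)} For every $\tau$ satisfying \eqref{delta}, and in particular
when it lies between the two midpoints in {\rm(i)} and {\rm(ii)},
\[
 \frac{\|r_{\mathrm{in},j}\|}{\|r_1\|}\leq2\left(1-\frac{2}
 {1+(|\lambda_n-\tau|+\delta_m)/(|\lambda_{m+1}-\tau|-\delta_m)}
 \right)^{\lfloor j/2\rfloor}.
\]
\end{theorem}

\begin{proof}
Since $g+h\leq2\beta$, we have
\begin{equation}\label{compare}
 \alpha=g-(g+h)s^2\geq g-\delta_m>0.
\end{equation}
By Theorem~\ref{thm1}, Lemma~\ref{lem1} applies with $a=g-\delta_m$ and
$b=\beta+\delta_m$. Then \eqref{indef} is (iii).

In case (i), put $d=\tau-\lambda_{\max,m+1}$. The hypothesis gives
$-d\leq\lambda_{\max}-\tau<d$, so $d>0$. The $m+1$ largest eigenvalues lie
in $[\tau-d,\tau+d)$, and the $n-m$ smallest lie in $(-\infty,\tau-d]$.
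Hence $g=d$, all of $\lambda_{m+1},\dots,\lambda_n$ are below $\tau$, and
$\beta=\tau-\lambda_{\min}$. Thus $B$ is definite by Theorem~\ref{thm1},
and \eqref{def} is (i). Case (ii) is case (i) for $-A$ and $-\tau$, a
substitution that leaves the residual norms in \eqref{minres} unchanged.
\end{proof}

\subsection{Comparison and sharpness}\label{subsec:3}
The following remarks are not used in the proofs.

\begin{remark}
By \eqref{compare}, condition \eqref{delta} implies \eqref{alpha}, and
$\beta/\alpha\leq(\beta+\delta_m)/(g-\delta_m)$. So the bounds of
Theorem~\ref{thm1} are never worse than those of Theorem~\ref{thm2}.
Condition \eqref{delta} requires $s<\sqrt{g/(3\beta)}$, which is
restrictive when $\beta/g$ is large. In contrast,
$\alpha\geq g\cos2\varphi$, so \eqref{alpha} holds whenever $g>0$ and
$\varphi<\pi/4$. If $g>0$ and $\varphi\leq\pi/6$, the condition number of
$B$ is at most $2\beta/g$, twice its value for exact eigenvectors.

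For an example, take \cite[Experiment~3.7]{huang} with $\tau=0$, where
$\beta=10$ and $s=0.01$. For the standard JD equation, $m=1$, we have
$g=2\cdot10^{-4}$ and $\delta_1=3\cdot10^{-3}$, so \eqref{delta} fails.
Theorem~\ref{thm1} covers both equations of that experiment. It gives
$\beta/\alpha\approx5\cdot10^4$ for $m=1$ and $\beta/\alpha\approx200$
for $m=50$.
\end{remark}

\begin{remark}
The spectral bound $\alpha$ cannot be improved in terms of $g$, $h$, and
$\varphi$. Suppose that $\lambda_m=\tau-h$ and $\lambda_{m+1}=\tau+g$, and
take
\[
 \widetilde X_m=[x_1,\dots,x_{m-1},\,cx_m+sx_{m+1}],\qquad
 y=-sx_m+cx_{m+1}.
\]
The largest canonical angle is $\varphi$, and $\YY$ is spanned by
$y,x_{m+2},\dots,x_n$. Since $My=shx_m+cgx_{m+1}$, we get
$By=(gc^2-hs^2)y$.

Now let $m=1$, $h>0$, and $\tan^2\varphi=g/h$, so that $\alpha=0$. The
vector $cx_1+sx_2$ is the Ritz vector from its own span, with residual
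$r_1=(g+h)cs\,y\neq0$. Then $Br_1=0$, equation \eqref{correction} has no
solution, and the residual norm never decreases. Thus convergence can fail
as soon as equality is allowed in \eqref{alpha}.
\end{remark}

\begin{remark}
The factor $c^2$ in $\alpha$ is the one that Ostrowski's theorem on
congruences \cite{ostrowski} would supply for the first term of the matrix
splitting \cite[(3.17)]{huang}. The proof above does not need that theorem.
It also neither uses nor reproves the approximate similarity in
\cite[Theorem~3.3]{huang}, which serves there as a step toward
Theorem~\ref{thm2}.
\end{remark}

\section{Conclusions}\label{sec:4}
The MINRES bounds of \cite{huang} for the JD-V correction equation follow
from one orthogonal splitting, the triangle inequality, and the classical
Chebyshev estimate. The same argument replaces the hypothesis
$3\beta\sin^2\varphi<g$ by $g\cos^2\varphi>h\sin^2\varphi$, and under this
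hypothesis it gives a sharp lower bound on the moduli of the eigenvalues
of the projected matrix. These results concern the unpreconditioned inner
iterations in exact arithmetic. They make no claim about the outer
convergence of JD-V.

\end{document}
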